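# No Green's function required: an elementary proof of neural operator rates for semi-linear 2BSDE families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya, Kratsios, Possamaï and Raonić gave rates at which Kolmogorov–Arnold neural operators solve a family of semi-linear elliptic equations, and hence the associated second-order backward stochastic differential equations (2BSDEs). We give an elementary proof of their theorem, which needs neither Green's functions nor approximation theory in Besov spaces. The neural operator runs an explicit contraction on $L^2$ whose kernels are sums of rescaled bump functions. The proof also lowers the width of the kernel networks at accuracy $\varepsilon$ to $O(\varepsilon^{-\eta})$, for every $\eta>0$.

## 1 Introduction

Let $d\ge2$, and let $\mathcal D\subset\mathbb R^d$ be a bounded open set with Lipschitz boundary. We consider the Dirichlet problems

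$$
\mathcal Au+\tilde f(x,u)=-f_0\ \text{ in }\mathcal D,\qquad u=g\ \text{ on }\partial\mathcal D,\qquad \mathcal Au:=-\nabla\cdot\gamma\nabla u+\mu\cdot\nabla u+\lambda u, \tag{1.1}
$$

indexed by $(f_0,g)$. In Furuya, Kratsios, Possamaï and Raonić [9], each of them represents a 2BSDE stopped when a diffusion $X$ leaves $\mathcal D$, through $Y=u(X)$ and $Z=\nabla u(X)$. Approximating the solution operator $\Gamma^+:(f_0,g)\mapsto u$ in $W^{1,\infty}$ therefore approximates $(Y,Z)$ for the whole family.

Their main quantitative result, [9, Theorem 3.11], reaches accuracy $\varepsilon$ with a neural operator of logarithmic depth and bounded width. Its kernels are networks of bounded depth and width $O(\varepsilon^{-1/((s-1)p)})$, where $1<s<2$ and $1\le p<d/(d-1)$. The proof unrolls the Picard iteration of the Green operator. It must therefore approximate a singular kernel which depends implicitly on the coefficients and on the boundary.

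We prove the theorem, with any positive exponent in place of $1/((s-1)p)$, by unrolling instead

$$
e\longmapsto e-\omega\big[Q^*a(Qe)+(1-Q)^*(1-Q)e\big],\qquad e\in L^2(\mathcal D;\mathbb R^{1+d}). \tag{1.2}
$$

Here $e$ stands for a function together with its gradient, and $a$ is the pointwise map in the weak form of (1.1). The explicit integral operator $Q$ turns any $e$ into a pair $(v,\nabla v)$ with $v\in H_0^1(\mathcal D)$, and nearly fixes regular pairs of this form. The energy inequality makes (1.2) a contraction. The kernel of $Q$ does not depend on the equation, so the networks only have to approximate finitely many fixed smooth functions. Taylor's formula does this.

### 1.1 Related literature

The proof in [9] relies on the global Green's function estimates of Kim and Sakellaris [12], the Besov approximation theorem of Kratsios, Kim and Furuya [13], and the representation theorems of [14, 20]. We use none of these, and no lemma of [9]. Two steps of that proof are also not justified as printed. Its Lemma A.1 asserts $W^{s,p}$ regularity for $s>1$, but estimates only first derivatives. Its Lemma A.3 bounds a supremum in $x$ by the $W^{1,p}(\mathcal D\times\mathcal D)$ norm of a kernel, which does not control it. Neither step has a counterpart here.

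Furuya and Kratsios [8] and Chen, Du, Ren and Zhou [2] handle the Green's function on smooth domains by splitting off its singular part. Unrolling a contraction is a standard source of operator rates; see Marcati and Schwab [15], Furuya, Taniguchi and Okuda [10], Feischl, Schwab and Zehetgruber [7], and Schaeffer [18]. Closest in method are Chen, Lu and Lu [4] and Marwah, Lipton, Lu and Risteski [16], who unroll an energy descent. Their preconditioner is $(1-\Delta)^{-1}$, which on a general domain is again a Green operator.

Our ingredients are classical, and the contribution is their combination in (1.2).

- The contraction argument is that of Zarantonello [22].
- The operator $Q$ is a truncated integral representation of Sobolev–Bogovskiĭ type, see Costabel and McIntosh [5]. It is built on shifted mollifiers like those of Ern and Guermond [6].
- Preconditioning through a simpler space goes back to Nepomnyaschikh [17]. The last term of (1.2) resembles the stabilisation in virtual element methods [1].
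- Lemma A.2 uses the exact representation of polynomials by truncated powers, as in [14]. Lemma A.3 is the local Taylor construction of Yarotsky [21].

## 2 Preliminaries

### 2.1 Notation

We write $\overline\nabla v:=(v,\nabla v)$ and $\|v\|_{W^{1,\infty}}:=\operatorname{ess\,sup}|\overline\nabla v|$. The space $\mathbb H:=L^2(\mathcal D;\mathbb R\times\mathbb R^d)$ has elements $e=(e_0,e')$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The space $W^{(d+3)/2,2}(\partial\mathcal D)$ consists of the traces of $H^{(d+4)/2}(\mathbb R^d)$, with the quotient norm. On a smooth boundary this is the usual Sobolev space.

Constants $C$ may depend on $\mathcal D,\gamma,\mu,\lambda,\tilde f$ and on the spline degree $I$. In bounds on network sizes they may also depend on the exponent $\eta$. They never depend on $\varepsilon,\delta,f_0,g$, or on the scales $h,t$ used below.

### 2.2 Deep learning

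Fix an integer $I\ge2$. The cardinal B-spline $\mathcal N_I$ is $C^1$, is supported in $[0,I+1]$, and equals $t^I/I!$ on $[0,1]$. Its integer translates sum to $1$.

We need only the following special cases of [9, Definitions 2.3 and 2.4]. They are obtained by choosing the activation $\mathcal N_I$ in every neuron and setting the residual connections and the adaptive branch to zero. They are admissible for every smoothness parameter $\alpha\le I$.

**Definition 2.1.** A *residual Kolmogorov–Arnold network* (Res–KAN) of depth $\widehat L$ and width $\widehat W$ is a composition of $\widehat L$ layers $x\mapsto\mathcal N_I(Ax+b)$ and a final affine map, with output dimensions at most $\widehat W$. The activation acts componentwise.

**Definition 2.2.** A *Kolmogorov–Arnold neural operator* (KANO) of depth $L$ and width $W$ sends a function $v_0$ on $\mathcal D$ to $W^L(v_L+K^Lv_L)+b^L$, where

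$$
v_{\ell+1}=\mathcal N_I\big(W^\ell(v_\ell+K^\ell v_\ell)+b^\ell\big),\qquad K^\ell v(x)=\int_{\mathcal D}k^\ell(x,y)v(y)\,dy .
$$

Each $v_\ell$ has at most $W$ components, and the $W^\ell$ are matrices. The kernels $k^\ell$ and biases $b^\ell$ are Res–KANs of depth $\widehat L$ and width $\widehat W$.

## 3 Main results

### 3.1 Feasible rates

#### 3.1.1 Semi-linear elliptic PDE

The first assumption collects [9, Assumptions 3.8 and 3.9].

**Assumption 3.1.** The coefficients $\gamma,\mu,\lambda$ are in $C^\infty(\overline{\mathcal D})$, and

1. $\xi^\top\gamma\xi\ge\gamma_0|\xi|^2$ for some $\gamma_0>0$, while $\lambda\ge0$ and $\lambda\ge\nabla\cdot\mu$;
2. $\tilde f(x,z)=\sum_{k=2}^qc_k(x)z^k$ for $|z|<\delta_0$, where $\delta_0>0$ and $c_k\in C^\infty(\overline{\mathcal D})$.

Integration by parts gives the energy inequality

$$
(\mathcal Av)(v)=\int_{\mathcal D}\gamma\nabla v\cdot\nabla v+\big(\lambda-\tfrac12\nabla\cdot\mu\big)v^2\ \ge\ \gamma_0\int_{\mathcal D}|\nabla v|^2,\qquad v\in H^1_0(\mathcal D). \tag{3.1}
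$$

By the Lax–Milgram lemma, each $g\in W^{(d+3)/2,2}(\partial\mathcal D)$ has a unique lifting $S(g)\in H^1(\mathcal D)$ with trace $g$ and $\mathcal AS(g)=0$. The definition of $S$ in [9, Section 3.3.1] includes the property $S(g)\in W^{(d+4)/2,2}(\mathcal D)$. We keep only the following consequence of it, given by the Sobolev embedding.

**Assumption 3.2.** There is $\theta_0\in(0,1)$ such that $S$ takes values in $C^{1,\theta_0}(\overline{\mathcal D})$.

This holds automatically if $\partial\mathcal D$ is of class $C^{1,\theta_0}$ [11, Theorem 8.34].

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. There is $\delta_*\in(0,\delta_0)$ such that the following holds for $0<\delta\le\delta_*$. For each pair in*

$$
\mathcal B:=\big\{(f_0,g):\ \|f_0\|_{W^{1,\infty}(\mathcal D)}\le\delta^2,\ \|g\|_{W^{(d+3)/2,2}(\partial\mathcal D)}\le\delta^2\big\},
$$

*problem (1.1) has exactly one weak solution $u=\Gamma^+(f_0,g)$ with $\|u\|_{W^{1,\infty}}\le\delta$. For every $\eta>0$ and $0<\varepsilon<1$, there is a KANO $\Gamma$ with*

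$$
\sup_{(f_0,g)\in\mathcal B}\big\|\Gamma^+(f_0,g)-\Gamma(f_0,S(g))\big\|_{W^{1,\infty}(\mathcal D)}\le\varepsilon
$$

*and*

$$
L\le C\log(2/\varepsilon),\qquad W\le C,\qquad\widehat L\le C,\qquad\widehat W\le C\varepsilon^{-\eta}.
$$

The case $d\ge3$, $\eta=1/((s-1)p)$ is [9, Theorem 3.11]. The condition $\delta\le\delta_*$ plays the role of [9, Assumption 3.10], whose threshold is likewise an unspecified function of the fixed data. We write $\log(2/\varepsilon)$ so that the bound stays meaningful near $\varepsilon=1$. As in [9], the magnitude of the weights is not restricted.

The regularity that [9] builds into $S$ is a real hypothesis. Without it, the theorem fails on some Lipschitz domains.

**Example 3.4.** Let $(r,\vartheta)$ be polar coordinates in the $(x_1,x_2)$-plane, and let $\mathcal D=\{|x|<1,\ r>0,\ 0<\vartheta<3\pi/2\}$. Take $\mathcal A=-\Delta$, $\tilde f=0$, $g=0$ and $f_0=-\delta^2/2$. The function $U=(1-|x|^2)r^{2/3}\sin(2\vartheta/3)$ lies in $H_0^1(\mathcal D)$ and satisfies $-\Delta U\le2d+8/3$. By the maximum principle, $u$ dominates a positive multiple of $U$. Hence $u\notin W^{1,\infty}(\mathcal D)$.

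#### 3.1.2 The associated second-order BSDEs

The estimate of [9, Theorem 3.13] follows, and it holds path by path.

**Corollary 3.5.** *In Theorem 3.3, put $u=\Gamma^+(f_0,g)$ and $\hat u=\Gamma(f_0,S(g))$. Let $X$ be a continuous process started in $\mathcal D$, with exit time $\tau$. Set $(Y,Z)=\overline\nabla u(X)$ and $(\widehat Y,\widehat Z)=\overline\nabla\hat u(X)$. Then $|(Y_t,Z_t)-(\widehat Y_t,\widehat Z_t)|\le\varepsilon$ for all finite $t\le\tau$ and all $(f_0,g)\in\mathcal B$.*

### 3.2 General approximability

The rate-free result [9, Theorem 3.7] combines a stability estimate for fully non-linear equations, which we do not revisit, with a universality theorem proved by wavelets. As a by-product, we obtain the universality needed there in a few lines.

**Proposition 3.6.** *Let $1\le p<\infty$, and let $\mathcal X\subset C(\overline{\mathcal D})^2$ be compact. Every continuous map $\mathcal X\to W^{2,p}(\mathcal D)$ is a uniform limit of KANOs.*

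## A Proof of Theorem 3.3

### A.1 Well-posedness

On a bounded Lipschitz domain, one linear operator extends $W^{k,\infty}(\mathcal D)$ boundedly to $W^{k,\infty}(\mathbb R^d)$ for all $k$ [19, Chapter VI, Theorem 5]. We may thus regard $\gamma,\mu,\lambda,c_k$ as elements of $C_c^\infty(\mathbb R^d)$. We use three textbook facts on weak solutions of $\mathcal AU=f$ in a bounded open set $\Omega$ where $\mathcal A$ is uniformly elliptic.

- **(E1)** If $\Omega'\Subset\Omega$, then $\|U\|_{H^{k+2}(\Omega')}\le C_{k,\Omega',\Omega}(\|U\|_{H^1(\Omega)}+\|f\|_{H^k(\Omega)})$ [11, Theorem 8.10].
- **(E2)** If $\Omega=\mathcal D$, $U\in H_0^1(\mathcal D)$ and $f\ge0$, then $U\ge0$ [11, Theorem 8.1].
- **(E3)** If $\Omega=B(x,r)\subset\mathcal D$ and $f$ is bounded, then $U\in C^1(\Omega)$ and $|\nabla U(x)|\le C(r^{-1}\sup_\Omega|U|+r\|f\|_\infty)$ [11, Corollary 8.36, rescaled].

Let $Gf\in H_0^1(\mathcal D)$ be the Lax–Milgram solution of $\mathcal AGf=f$, and put $\theta:=\theta_0/d\le1/2$.

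**Lemma A.1.** *We have $\|Gf\|_{W^{1,\infty}}\le C\|f\|_\infty$ and $\|Gf\|_{C^{1,\theta}}\le C\|f\|_{W^{1,\infty}}$.*

For a $C^{1,\theta_0}$ boundary this is the usual Schauder estimate. The following proof is needed only to cover every domain allowed by Assumption 3.2.

*Proof.* By the closed graph theorem, $S$ is bounded into $C^{1,\theta_0}$. By (3.1), continuity of the coefficients and Poincaré's inequality, $\mathcal A$ remains coercive on $H_0^1(\Omega)$ for a small neighbourhood $\Omega$ of $\overline{\mathcal D}$. Given $f\in H^d(\mathbb R^d)$, solve $\mathcal AU=f$ in $H^1_0(\Omega)$. Then $Gf=U-S(U|_{\partial\mathcal D})$, so (E1) and the Sobolev embedding give

$$
\|Gf\|_{C^{1,\theta_0}(\overline{\mathcal D})}\le C\|f\|_{H^d(\mathbb R^d)}. \tag{A.1}
$$

In particular $G1$ is Lipschitz. For bounded $f$, (E2) now gives

$$
|Gf|\le\|f\|_\infty\,G1\le C\|f\|_\infty\operatorname{dist}(\cdot,\partial\mathcal D).
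$$

The first estimate follows from (E3) with $r=\operatorname{dist}(x,\partial\mathcal D)$.

Next let $\|f\|_{W^{1,\infty}}\le1$. Extend $f$ with compact support and mollify it at scale $r\le1$. The result $f_r$ satisfies $\|f-f_r\|_\infty\le Cr$ and $\|f_r\|_{H^d}\le Cr^{1-d}$. The first estimate and (A.1) yield

$$
|\nabla Gf(x)-\nabla Gf(y)|\le C\big(r+r^{1-d}|x-y|^{\theta_0}\big).
$$

For $|x-y|\le1$, take $r=|x-y|^\theta$. ∎

Let $(f_0,g)\in\mathcal B$ and $w:=S(g)$, with $\delta<\min(1,\delta_0)$. On the closed $\delta$-ball of $W^{1,\infty}$, the map $u\mapsto w-G(f_0+\tilde f(\cdot,u))$ is bounded by $C\delta^2$ and is $C\delta$-Lipschitz. For small $\delta_*$ it has a unique fixed point $u$ in that ball. This proves the first assertion of the theorem. Lemma A.1 also gives

$$
v:=u-w\in H_0^1(\mathcal D),\qquad\|v\|_{C^{1,\theta}(\overline{\mathcal D})}\le C. \tag{A.2}
$$

### A.2 Two facts on networks

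A *circuit* is a finite list of gates. Each gate is an input, an affine combination of earlier gates, a product of two earlier gates, or $\mathcal N_I$ of an earlier gate. The *size* is the number of gates, and the *depth* is the length of the longest chain of dependencies.

In an *operator circuit* the gates are functions on $\mathcal D$. A gate may then also be a fixed function $b(x)$, or an integral $\int_{\mathcal D}k(x,y)\varphi(y)\,dy$ of an earlier gate $\varphi$, where $b$ and $k$ are circuits.

**Lemma A.2.**

1. *On a bounded set, a circuit of depth at most $\ell$ and size $N$ equals a Res–KAN of depth $\ell$ and width at most $CN$.*
2. *On a bounded subset of $L^\infty$, a composition of $n$ operator circuits of size at most $N$ equals a KANO of depth at most $CnN$ and width at most $CN$. In each layer, the entries of the kernel and bias are affine functions of a single one of the circuits $k$ or $b$.*

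*Proof.* Take distinct $t_0,\dots,t_I\in[1/4,3/4]$. For $|t|\le A$, the neurons

$$
\mathcal N_I\big(t_j+t/(4A)\big)=\big(t_j+t/(4A)\big)^I/I!
$$

span the polynomials in $t$ of degree at most $I$, by Vandermonde's determinant. In particular they span $1,t,t^2$. So one layer can copy a bounded value, or multiply two through $4xy=(x+y)^2-(x-y)^2$. Affine gates are absorbed into the next weights. All gates are bounded on bounded inputs. Evaluating them level by level, and copying earlier values, proves (1).

For (2), evaluate one gate per layer and keep only the gates of the current circuit, each as a linear combination of the components of $v_\ell$. A fixed function enters through the bias. For an integral gate, keep a spare component equal to $0$ and give the kernel a single non-zero row. Then $v_\ell+K^\ell v_\ell$ holds the integral in the spare component and agrees with $v_\ell$ in the others. ∎

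**Lemma A.3.** *Fix $F\in C_c^\infty(\mathbb R^m)$ and $\eta'>0$. For every $\zeta\in(0,1)$ there is a circuit $\widetilde F$ of depth $O(1)$ and size $O(\zeta^{-\eta'})$ with $\|F-\widetilde F\|_{W^{1,\infty}(\mathbb R^m)}\le\zeta$.*

*Proof.* Fix an integer $r\ge m/\eta'$. For $k\in\mathbb Z^m$, let $b_k(x)=\prod_i\mathcal N_I(nx_i-k_i)$, and let $P_k$ be the Taylor polynomial of $F$ of degree $r$ at $k/n$. The sum $\widetilde F=\sum_kb_kP_k$ has $O(n^m)$ non-zero terms, each a circuit of bounded size.

We have $F-\widetilde F=\sum_kb_k(F-P_k)$, and the supports of the $b_k$ have bounded overlap. On the support of $b_k$,

$$
F-P_k=O(n^{-r-1}),\qquad\nabla(F-P_k)=O(n^{-r}),\qquad\nabla b_k=O(n).
$$

The error is therefore $O(n^{-r})$. Take $n$ of order $\zeta^{-1/r}$. ∎

### A.3 The operator $Q$

Every point of $\overline{\mathcal D}$ has a neighbourhood $U$ and an open ball $V\subset B(0,1)$ such that, for $x\in U$, $z\in V$ and $0<t\le1$,

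$$
x\in\mathcal D\ \Rightarrow\ x+tz\in\mathcal D,\qquad\quad x\notin\mathcal D\ \Rightarrow\ x-tz\notin\mathcal D. \tag{A.3}
$$

At an interior point, take $U$ small and $V$ close to $0$. Near a boundary point, $\mathcal D$ is the region above an $\ell$-Lipschitz graph in suitable coordinates, and we also take $V$ inside the cone $\{z_d>\ell|(z_1,\dots,z_{d-1})|\}$.

Cover $\overline{\mathcal D}$ by finitely many such $U_i$. Choose non-negative $\chi_i\in C_c^\infty(U_i)$ summing to $1$ on $\overline{\mathcal D}$, and probability densities $\phi_i\in C_c^\infty(V_i)$. Put $\phi(x,z):=\sum_i\chi_i(x)\phi_i(z)$. Extending $\varphi\in L^2(\mathcal D)$ and $e\in\mathbb H$ by zero, define for $0<|t|\le1$ and $0<h<1$

$$
M_t\varphi(x):=\int\phi(x,z)\,\varphi(x-tz)\,dz,
$$

$$
B_he(x):=\int\phi(x,z)\Big(e_0(x-z)+\int_h^1z\cdot e'(x-tz)\,dt\Big)dz,\qquad Q_he:=(\overline\nabla B_he)|_{\mathcal D}.
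$$

**Lemma A.4.** *The operator $Q_h$ maps $\mathbb H$ into $E:=\overline\nabla H_0^1(\mathcal D)$, and $\|Q_h\|\le C$. For $v$ as in (A.2) and $0<t\le1$,*

$$
\|(1-Q_h)\overline\nabla v\|\le Ch^\theta,\qquad\|v-M_{-t}v\|_{W^{1,\infty}(\mathcal D)}\le Ct^\theta .
$$

*Proof.* We have $B_he=\sum_i\chi_i\,(\phi_i*e_0+k_i*e')$, where $k_i\in C_c^\infty$ has Fourier transform $\int_h^1\widehat{z\phi_i}(t\xi)\,dt$. Since $z\phi_i$ is a Schwartz function,

$$
|\widehat{k_i}(\xi)|\le C\int_0^1\frac{dt}{(1+t|\xi|)^2}=\frac C{1+|\xi|}.
$$

The same bound holds for $\widehat{\phi_i}$, so Plancherel's theorem gives $\|Q_h\|\le C$. The function $B_he$ is smooth and vanishes outside $\mathcal D$ by (A.3). Hence it lies in $H_0^1(\mathcal D)$.

The fundamental theorem of calculus gives $B_h\overline\nabla\varphi=M_h\varphi$ for $\varphi\in C_c^\infty(\mathcal D)$, and by density for $\varphi\in H_0^1(\mathcal D)$. Thus $(1-Q_h)\overline\nabla v=\overline\nabla(v-M_hv)$.

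The zero extension of $v$ is Lipschitz. For $x\in\mathcal D$, differentiating $M_tv(x)-v(x)=\int\phi(x,z)(v(x-tz)-v(x))\,dz$ gives

$$
|\overline\nabla(M_tv-v)(x)|\le C|t|+\int\phi(x,z)\,|\nabla v(x-tz)-\nabla v(x)|\,dz .
$$

The right side is always at most $C$. It is at most $C|t|^\theta$ when all the sampled points $x-tz$ lie in $\mathcal D$. For negative $t$ this holds everywhere, by (A.3). For $t=h$ it holds outside the strip $\{\operatorname{dist}(x,\partial\mathcal D)\le h\}$. This strip has measure at most $Ch$, so it contributes at most $Ch^{1/2}\le Ch^\theta$ to the $L^2$ norm. ∎

### A.4 Proof of the approximation estimate

Let $h=2^{-J}$, with $J$ to be chosen, and write $Q=Q_h$. Let $u,w,v$ be as in (A.2), and put $e^\star:=\overline\nabla v$.

**Step 1: a contraction.** The cut-off $\kappa(t):=t\sum_{|k|\le I+2}\mathcal N_I(t/\delta-k)$ is a circuit of bounded size. It equals $t$ on $[-\delta,\delta]$, and satisfies $|\kappa|\le C\delta$ and $|\kappa'|\le C$. Define $a:\mathbb H\to\mathbb H$ pointwise by

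$$
a(e):=\Big(\lambda e_0+\mu\cdot e'+f_0+\sum_{k=2}^qc_k\,\kappa(w+e_0)^k,\ \ \gamma e'\Big).
$$

This map is $C$-Lipschitz, and $\|a(0)\|\le C$. Since $\kappa(u)=u$, the weak form of (1.1) says that $a(e^\star)\perp E$. As $Q$ takes values in $E$,

$$
Q^*a(e^\star)=0. \tag{A.4}
$$

The sum over $k$ is $C\delta$-Lipschitz in $e_0$. After decreasing $\delta_*$, (3.1) and Poincaré's inequality therefore give a constant $\nu\in(0,1]$ with

$$
\langle a(e)-a(\bar e),e-\bar e\rangle\ge\nu\|e-\bar e\|^2,\qquad e,\bar e\in E.
$$

Now set

$$
R(e):=Q^*a(Qe)+(1-Q)^*(1-Q)e .
$$

By Lemma A.4, $R$ is Lipschitz with a constant $\Lambda\ge1$ independent of $h$ and of the data. For all $e,\bar e\in\mathbb H$,

$$
\langle R(e)-R(\bar e),e-\bar e\rangle\ge\nu\|Q(e-\bar e)\|^2+\|(1-Q)(e-\bar e)\|^2\ge\frac\nu2\|e-\bar e\|^2 .
$$

Let $\omega:=\nu/(2\Lambda^2)$ and $T(e):=e-\omega R(e)$. Expanding the square shows that $T$ is a contraction of $\mathbb H$ with ratio $\rho:=(1-\nu^2/(4\Lambda^2))^{1/2}$.

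The point $e^\star$ is almost fixed. Indeed, by (A.4) and Lemma A.4,

$$
\|R(e^\star)\|=\big\|Q^*\big(a(Qe^\star)-a(e^\star)\big)+(1-Q)^*(1-Q)e^\star\big\|\le C\|(1-Q)e^\star\|\le Ch^\theta. \tag{A.5}
$$

**Step 2: replacing smooth functions by circuits.** Let $\psi(x,z):=\int_{1/2}^1s^{-d-1}z\,\phi(x,z/s)\,ds$, which is smooth and compactly supported. Splitting $[h,1]$ into dyadic intervals gives

$$
B_he(x)=\int_{\mathcal D}\Big(\phi(x,x-y)e_0(y)+\sum_{j=0}^{J-1}2^{j(d-1)}\psi\big(x,2^j(x-y)\big)\cdot e'(y)\Big)dy .
$$

So each entry of the kernel of $Q$ is a sum of at most $2J$ terms $\beta F(x,2^j(x-y))$ with $|\beta|\le h^{-d}$. Here $F$ belongs to a fixed finite list, namely the components of $\phi,\psi$ and of their first derivatives.

Apply Lemma A.3 to each such $F$ and to the entries of $\gamma,\mu,\lambda,c_k$, with

$$
\zeta:=h^{d+2},\qquad\eta':=\frac{\eta\theta^2}{2(d+2)^2}.
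$$

Substituting the resulting circuits defines $\widetilde Q$ and $\widetilde a$, and from them $\widetilde T$. The kernel changes uniformly by at most $CJh^2\le Ch$. Hence $\|\widetilde Q-Q\|\le Ch$, and clearly $\|\widetilde a(e)-a(e)\|\le Ch(1+\|e\|)$. It follows that $\|\widetilde T(e)-T(e)\|\le Ch(1+\|e\|)$. Together with (A.5) and $\|e^\star\|\le C$, this gives

$$
\|\widetilde T(e)-e^\star\|\le(\rho+Ch)\|e-e^\star\|+Ch^\theta .
$$

For $J$ at least some constant $J_0$, we have $\rho+Ch\le(1+\rho)/2$. Choose $n\le CJ$ with $((1+\rho)/2)^n\le h$. The iterate $\hat e:=\widetilde T^n(0)$ then satisfies

$$
\|\hat e_0-v\|_{L^2}\le\|\hat e-e^\star\|\le Ch^\theta. \tag{A.6}
$$

**Step 3: the output layer.** One mollification turns (A.6) into a $W^{1,\infty}$ bound. Put $t:=h^{\theta/(d+2)}$. The operator $M_{-t}$ has kernel $t^{-d}\phi(x,(y-x)/t)$. Let $\widetilde M$ be obtained by replacing $\phi$ with its circuit from Step 2. Differentiating the kernels in $x$ shows that, as operators from $L^2(\mathcal D)$ to $W^{1,\infty}(\mathcal D)$,

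$$
\|\widetilde M\|\le Ct^{-d-1},\qquad\|\widetilde M-M_{-t}\|\le Ct^{-d-1}h .
$$

Define $\Gamma(f_0,w):=w+\widetilde M\hat e_0$. Then

$$
\Gamma(f_0,w)-u=\widetilde M(\hat e_0-v)+(\widetilde M-M_{-t})v+(M_{-t}v-v).
$$

By (A.6) and Lemma A.4, uniformly on $\mathcal B$,

$$
\|\Gamma(f_0,w)-u\|_{W^{1,\infty}}\le C\big(t^{-d-1}h^\theta+t^\theta\big)\le Ch^{\theta^2/(d+2)} .
$$

Take the least $J\ge J_0$ for which the right side is at most $\varepsilon$. Then $J\le C\log(2/\varepsilon)$ and $h^{-1}\le C\varepsilon^{-(d+2)/\theta^2}$.

**Step 4: counting.** The adjoint $\widetilde Q^*$ has the transposed kernel. So $(f_0,w,e)\mapsto(f_0,w,\widetilde T(e))$ is an operator circuit of bounded size, whose parameters do not depend on $(f_0,g)$. The same holds for the initialisation $e=0$ and for the output layer. All their kernels and fixed functions are circuits of bounded depth and of size at most

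$$
CJh^{-(d+2)\eta'}\le C\log(2/\varepsilon)\,\varepsilon^{-\eta/2}\le C\varepsilon^{-\eta}.
$$

The inputs $(f_0,S(g))$ with $(f_0,g)\in\mathcal B$ are bounded in $L^\infty$. By Lemma A.2, $\Gamma$ agrees on them with a KANO satisfying

$$
L\le C(n+2)\le C\log(2/\varepsilon),\qquad W\le C,\qquad\widehat L\le C,\qquad\widehat W\le C\varepsilon^{-\eta}.
$$

This proves Theorem 3.3. ∎

## B Proof of the remaining results

*Proof of Corollary 3.5.* Both $u=w+v$ and $\hat u=w+\widetilde M\hat e_0$ belong to $C^1(\overline{\mathcal D})$. So $|\overline\nabla(u-\hat u)|\le\varepsilon$ at every point of $\overline{\mathcal D}$, and $X_t\in\overline{\mathcal D}$ for $t\le\tau$. ∎

*Proof of Proposition 3.6.* We use the classical separation of variables of Chen and Chen [3]. Polynomials are dense in $W^{2,p}(\mathcal D)$. By a partition of unity on $\mathcal X$, the given map is thus a uniform limit of finite sums $\mathbf f\mapsto\sum_j\pi_j(\mathbf f)P_j$, with $\pi_j\in C(\mathcal X)$ and $P_j$ polynomials.

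The moments $\int_{\mathcal D}y^\beta\mathbf f_i(y)\,dy$ separate the points of $\mathcal X$. By the Stone–Weierstrass theorem, each $\pi_j$ may be taken to be a polynomial in finitely many of them. The sum is then an operator circuit, and Lemma A.2 applies. ∎
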